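# What free centers gain in regularized learning by Gaussian kernel models of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least-squares learning with a Gaussian kernel of fixed width is studied for inputs in the unit ball of any dimension and outputs of mean square at most one. We determine the worst-case root-mean-square error with which $n$ Gaussian units, with arbitrary centers and unrestricted weights, can reproduce the optimal solution on the data. For large $n$, the upper and lower bounds agree within a factor $\exp O(\sqrt{\ln n/\ln\ln n})$, uniformly in the regularization parameter $\gamma$. For fixed $\gamma$ the error is
$$(\gamma n)^{-1}\exp\big(-(1+o(1))\sqrt{\ln n\,\ln\ln n}\big),$$
whereas centers chosen among the data give the order $(\gamma n)^{-1}$. As $\gamma\to0$, the number of units needed to match the empirical error of the optimal solution within a small fixed tolerance is
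$$\gamma^{-1}\exp\big(-(\sqrt2+o(1))\sqrt{\ln(1/\gamma)\ln\ln(1/\gamma)}\big).$$
For $\gamma n\ge1$, free centers gain at most a constant factor in the regularized error itself and in the uniform error.

**Keywords:** supervised learning, model complexity, Gaussian kernel, free centers, dimension-independent rates, lower bounds

## 1 Introduction

Tikhonov's regularization in a reproducing kernel Hilbert space (RKHS) turns learning from $m$ examples into a linear problem. By the Representer Theorem [6], its solution $g^o$ is a network with one kernel unit at each input. For large samples, one would like to replace $g^o$ by a network with $n\ll m$ units. Their centers can be selected among the inputs, as in Nyström methods [2, 17], or adjusted freely, as in radial-basis-function networks and reduced-set methods [5].

Kůrková and Sanguineti [13, 14] studied the second option. For the Gaussian kernel and outputs bounded by one, they gave the bound $3(1+\gamma)/(\gamma^2n)$ on the gap between the regularized empirical error of the best $n$-unit network and that of $g^o$ [13, Corollary 5.5]. It implies that $g^o$ is reproduced on the data with root-mean-square error $O(n^{-1/2})$ for fixed $\gamma$, in every dimension. Their argument rests on the Maurey–Jones–Barron theorem [3], which needs only centers taken from the data. So it does not tell what the freedom to move the centers is worth.

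The best bound known to us that is independent of both the dimension and the data comes from greedy selection [9, 19]. It gives the error $O(1/(\gamma n))$, again with centers at the data. Other improvements of the rate $n^{-1/2}$ depend on the dimension (see, e.g., [16]). Daniely [7] and Ghorbani, Mei, Misiakiewicz and Montanari [11] showed that adjusting inner parameters can reduce the number of units by a factor of the order of the dimension, provided the inputs are well spread over a sphere. These results leave open whether free centers give any advantage that holds for all data.

In this paper we show that they do, and we determine its size. We consider a Gaussian kernel of fixed width, inputs in the unit ball, outputs of mean square at most one, and networks with unrestricted weights. Let $D(n,\gamma)$ be the worst-case root-mean-square distance, on the data, from $g^o$ to the $n$-unit networks. We prove that for large $n$ and all $\gamma>0$,
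$$D(n,\gamma)=e^{O(\sqrt{\ln n/\ln\ln n})}\,\min\Big\{1,\ \min_{1/2\le\lambda\le1}(\gamma n)^{-\lambda}e^{-\sqrt\lambda\,\Lambda_n}\Big\},$$
where $\Lambda_n\sim\sqrt{\ln n\ln\ln n}$ is defined in Section 6. For fixed $\gamma$, free centers thus beat the best choice of centers among the data by more than any power of $\ln n$, but by less than any power of $n$. The upper bound given by the inner minimum holds for every input distribution on the ball, so it also applies to new inputs. The lower bound holds even if each unit has its own adjustable widths.

The gain concerns mean-square accuracy only. For comparison, we show by elementary arguments that for $\gamma n\ge1$ the worst-case gap in the regularized error and the best uniform error both have order $1/(\gamma n)$.

Our upper bound treats each degree in the expansion of the kernel separately. It combines greedy selection, truncation of the higher-order singular value decomposition [8], and random product features of the kind used by Kar and Karnick [12]. As in [7], one linear factor of each feature is left unsampled. Related dimension-independent estimates for tensors, with rate $n^{-1/2}$, appear in [10] and, up to logarithms, in [4]. Our lower bound embeds an arbitrary tensor of signs into the values of $g^o$ and applies Warren's theorem [18], as was done for sign matrices in [1] and for ridge functions in [15].

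Section 2 fixes notation. Section 3 derives the estimates used for comparison. Section 4 develops tools for the upper bound, and Section 5 constructs the samples for the lower bound. Section 6 contains the main results, and Section 7 discusses them. The Appendix proves two auxiliary statements of a standard type.

## 2 Tikhonov's regularization with the Gaussian kernel

By $\|\cdot\|$ we denote the Euclidean norm of a vector or the Frobenius norm of a tensor, and by $B$ the closed unit ball of $\mathbb R^d$. We fix $\beta>0$ and put
$$K(u,v)=e^{-\beta\|u-v\|^2},\qquad K_v=K(v,\cdot),\qquad G_K=\{K_v:v\in\mathbb R^d\}.$$
The RKHS norm is $\|\cdot\|_K$, and $\mathrm{span}_nG_K$ is the set of linear combinations of at most $n$ elements of $G_K$. Constants implied by $O(\cdot)$ and $\asymp$ depend only on $\beta$.

A sample $z=\{(x_i,y_i):i=1,\dots,m\}$ is *admissible* if all $x_i\in B$ and $\sum_i y_i^2\le m$. Both $d$ and $m$ are arbitrary, and inputs may be repeated. For a probability measure $\mu$ on $B$, let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. For the empirical measure of the inputs we write $\|\cdot\|_x$. For $\gamma>0$, let
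$$\mathcal E(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad \mathcal E_{\gamma,K}(f)=\mathcal E(f)+\gamma\|f\|_K^2 .$$

The Representer Theorem [6; 13, Theorem 3.1] states that the unique minimizer of $\mathcal E_{\gamma,K}$ is
$$g^o=\sum_{i=1}^mc_iK_{x_i},\qquad(\gamma m\mathcal I+\mathcal K[x])c=y,\tag{2.1}$$
where $\mathcal K[x]$ is the Gram matrix. For an admissible sample,
$$\|c\|_1\le1/\gamma,\qquad\|g^o\|_K^2\le1/\gamma,\qquad\mathcal E(g^o)\le1,\qquad\|g^o\|_x\le1.\tag{2.2}$$
Indeed, $\|c\|_1\le\sqrt m\,\|y\|/(\gamma m)$, $\mathcal E_{\gamma,K}(g^o)\le\mathcal E_{\gamma,K}(0)\le1$, and $\mathcal K[x](\gamma m\mathcal I+\mathcal K[x])^{-1}$ is a contraction. Expanding the quadratic functional at its minimizer gives
$$\mathcal E_{\gamma,K}(f)-\mathcal E_{\gamma,K}(g^o)=\|f-g^o\|_x^2+\gamma\|f-g^o\|_K^2.\tag{2.3}$$

We study the quantity
$$D(n,\gamma)=\sup_z\ \inf_{f\in\mathrm{span}_nG_K}\|f-g^o\|_x,$$
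where the supremum is over all admissible samples. By $D^{\rm data}(n,\gamma)$ we denote the same quantity with the centers restricted to $\{x_1,\dots,x_m\}$.

Put $\rho(u)=e^{-\beta\|u\|^2}$ and $\alpha_k=(2\beta)^k/k!$. We identify tensors with multilinear forms and write $T[u]=T(u,\dots,u)$. As $K(u,v)=\rho(u)\rho(v)\sum_k\alpha_k\langle u,v\rangle^k$, every finite sum $g=\sum_ic_iK_{v_i}$ satisfies
$$g(u)=\rho(u)\sum_{k\ge0}\alpha_kT_k[u],\qquad\|g\|_K^2=\sum_{k\ge0}\alpha_k\|T_k\|^2,\qquad T_k=T_k(g)=\sum_ic_i\rho(v_i)v_i^{\otimes k}.\tag{2.4}$$

Our examples lie in $\mathbb R^d=(\mathbb R^b)^k$. For $u=(u_1,\dots,u_k)$ and $\varepsilon\in\{-1,1\}^k$, let $\varepsilon u=(\varepsilon_1u_1,\dots,\varepsilon_ku_k)$ and $\chi(\varepsilon)=\prod_\nu\varepsilon_\nu$. Define
$$Af(u)=2^{-k}\sum_\varepsilon\chi(\varepsilon)f(\varepsilon u).$$
Then $(Af(u))^2\le2^{-k}\sum_\varepsilon f(\varepsilon u)^2$, and
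$$AK_w(u)=2^{-k}\sum_\varepsilon\chi(\varepsilon)K_{\varepsilon w}(u)=\rho(w)\rho(u)\prod_{\nu=1}^k\sinh\big(2\beta\langle w_\nu,u_\nu\rangle\big).\tag{2.5}$$
Finally, we put
$$a_k=e^{-2\beta}\sinh^k(2\beta/k),\qquad\omega(t)=\min\{t,\sqrt t\}.$$

## 3 Estimates attained by greedy selection of centers

The next proposition is a form of the estimate of DeVore and Temlyakov [9] for the orthogonal greedy algorithm; see [19] for the kernel setting. It is proved in the Appendix.

**Proposition 3.1.** *Let $H$ be a continuous kernel on $\mathbb R^d$ and $\Omega$ a compact set on which $H(u,u)\le\eta$. Let $g=\sum_ic_iH_{x_i}$ with $x_i\in\Omega$ and $\|c\|_1\le V$, let $L$ be a positive integer, and put $E=\min\{\|g\|_H^2,\eta V^2/L\}$. Then the following hold:*

*(i) some linear combination $f$ of at most $L-1$ functions $H_v$, $v\in\Omega$, satisfies $\|g-f\|_H^2\le E$;*

*(ii) some linear combination $f$ of at most $2L-2$ such functions satisfies both $\|g-f\|_H^2\le E$ and $\sup_\Omega|g-f|^2\le\eta E/L$.*

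For three measures of error, this already gives the right order.

**Proposition 3.2.** *Let $n\ge1$ and $\gamma>0$. With suprema over admissible samples and infima over $f\in\mathrm{span}_nG_K$, the following hold:*

*(i) $D^{\rm data}(n,\gamma)\asymp\min\{1,1/(\gamma n)\}$;*

*(ii) if $\gamma n\ge1$, then $\sup_z\inf_f\big(\mathcal E_{\gamma,K}(f)-\mathcal E_{\gamma,K}(g^o)\big)\asymp1/(\gamma n)$;*

*(iii) if $\gamma n\ge1$, then $\sup_z\inf_f\sup_B|f-g^o|\asymp1/(\gamma n)$.*

**Proof.** Apply Proposition 3.1(ii) with $L=\lfloor n/2\rfloor+1$, taking $\Omega=\{x_1,\dots,x_m\}$ or $\Omega=B$. By (2.2), we get $\sup_\Omega|f-g^o|\le2/(\gamma n)$ and $\gamma\|f-g^o\|_K^2\le2/(\gamma n)$. Together with (2.3) and $\|g^o\|_x\le1$, this gives all the upper bounds.

For the lower bounds, take $k=2$, $b=2n$, and $w_j=(e_j,e_j)/\sqrt2$ for $j=1,\dots,b$, where the $e_j$ form the standard basis. Let the sample consist of the $4b$ pairs $(\varepsilon w_j,\chi(\varepsilon))$. By (2.5), $AK_{w_i}(w_j)=a_2\delta_{ij}$. So (2.1) gives
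$$g^o=\theta\sum_jAK_{w_j},\qquad\theta=(a_2+2\gamma n)^{-1}.$$

(i) If the centers of $f$ are among the inputs, then $Af(w_j)=0$ for at least half of the indices $j$. As $Ag^o(w_j)=\theta a_2$, we get $\|f-g^o\|_x\ge\theta a_2/\sqrt2$. We also record that for such $f$,
$$\mathcal E(f)\ge1/2,\qquad\text{while}\qquad\mathcal E(g^o)=(1-\theta a_2)^2\le(2\gamma n/a_2)^2.\tag{3.1}$$

(ii) The matrix $T_2(f)$ has rank at most $n$. The matrix $T_2(g^o)=\frac12\theta e^{-\beta}\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ has $4n$ equal singular values. By (2.3), (2.4) and the Eckart–Young theorem, the gap is at least $\frac34\alpha_2e^{-2\beta}\gamma n\theta^2$. For $\gamma n\ge1$ we have $\theta\ge1/(3\gamma n)$, and the bound follows. (A similar rank argument is used for inducing points in [20].)

(iii) Choose a unit vector $\zeta\in\mathbb R^b$ orthogonal to the first blocks of all centers of $f$, and let $u=(\zeta,\zeta)/\sqrt2$. Then $Af(u)=0$, while
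$$Ag^o(u)=\theta e^{-2\beta}\sum_j\sinh^2(\beta\zeta_j)\ge\theta\beta^2e^{-2\beta}.$$
So $|f-g^o|\ge\theta\beta^2e^{-2\beta}$ at one of the points $\varepsilon u$. □

Thus the order $1/n$ in [13, Corollary 5.5(i)] cannot be improved. For small $\gamma$, the factor $\gamma^{-2}$ there can be replaced by $\gamma^{-1}$, and by nothing of smaller order.

## 4 Approximation by networks with free centers

Let $\mathcal G_n$ be the closure of $\mathrm{span}_nG_K$ in the supremum norm on $B$. Then $\mathcal G_n+\mathcal G_{n'}\subseteq\mathcal G_{n+n'}$. Distances in $\|\cdot\|_\mu$ to $\mathcal G_n$ and to $\mathrm{span}_nG_K$ coincide, and we write them as $\|g-\mathcal G_n\|_\mu$. By a *$k$-product* we mean a product of $k$ linear forms.

**Proposition 4.1.** *The following hold:*

*(i) if $P$ is a $k$-product, then $\rho P\in\mathcal G_{2^k}$;*

*(ii) if $p$ is a univariate polynomial of degree at most $r$ and $w\in\mathbb R^d$, then $\rho\,p(\langle w,\cdot\rangle)\in\mathcal G_{r+1}$.*

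**Proof.** Each function $\rho\,e^{\langle w,\cdot\rangle}$ is a multiple of an element of $G_K$. The functions
$$\prod_{\nu=1}^k\frac{\sinh(t\langle w_\nu,u\rangle)}{t}\qquad\text{and}\qquad p\Big(\frac{e^{t\langle w,u\rangle}-1}{t}\Big)$$
are linear combinations of $2^k$ and $r+1$ exponentials, respectively. As $t\to0$, they converge uniformly on $B$ to $\prod_\nu\langle w_\nu,u\rangle$ and $p(\langle w,u\rangle)$. □

The next estimate is the source of the gain. With about $R^{k-1}$ terms, plain sampling would give an error of order $R^{-(k-1)/2}$. We obtain an additional factor $R^{-1/2}$.

**Proposition 4.2.** *Let $k\ge2$ and $R\ge1$ be integers, $T$ a $k$-linear form on $\mathbb R^d$, and $\mu$ a probability measure on $B$. Then there is a sum $P$ of at most $kR^{k-1}$ $k$-products such that*
$$\|T[\cdot]-P\|_\mu\le2^kR^{-k/2}\|T\|.$$

**Proof.** For $\nu<k$, let $M_\nu u$ be the $(k-1)$-linear form obtained by inserting $u$ in the $\nu$-th argument of $T$. The squared singular values of the linear map $M_\nu$ sum to $\|T\|^2$. Let $\Pi_\nu$ be the orthogonal projection onto its $\min\{R,d\}$ leading singular directions in $\mathbb R^d$, and put $Q_\nu=I-\Pi_\nu$. Then
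$$\|M_\nu Q_\nu u\|^2\le\|T\|^2/R\qquad\text{for all }u\in B.\tag{4.1}$$
By multilinearity,
$$T[u]=T(\Pi_1u,\dots,\Pi_{k-1}u,u)+\sum_{\nu=1}^{k-1}T(\Pi_1u,\dots,\Pi_{\nu-1}u,Q_\nu u,u,\dots,u).\tag{4.2}$$
Expanding in orthonormal bases of the ranges of the $\Pi_\nu$ shows that the first term is a sum of at most $R^{k-1}$ $k$-products. We keep it unchanged.

Fix $\nu<k$. Write $u^{(j)}=\Pi_ju$ for $j<\nu$ and $u^{(j)}=u$ for $j>\nu$. For independent standard Gaussian vectors $\xi_j$, put
$$Z_\nu(u)=T(\xi_1,\dots,\xi_{\nu-1},Q_\nu u,\xi_{\nu+1},\dots,\xi_k)\prod_{j\ne\nu}\langle\xi_j,u^{(j)}\rangle .$$
This is a random $k$-product in $u$. For a standard Gaussian vector $\xi$ and $\|v\|\le1$,
$$\mathbb E\,\langle\xi,v\rangle\xi=v,\qquad\mathbb E\,\langle\xi,v\rangle^2\xi\xi^{\mathsf T}=\|v\|^2I+2vv^{\mathsf T}\preceq3I.$$
By the first identity, $\mathbb EZ_\nu(u)$ is the $\nu$-th summand in (4.2). By the second, $\mathbb EZ_\nu(u)^2$ is the quadratic form of a tensor product of $k-1$ matrices of operator norm at most $3$, evaluated at $M_\nu Q_\nu u$. So (4.1) gives
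$$\mathbb EZ_\nu(u)^2\le3^{k-1}\|T\|^2/R .$$

Replace the $\nu$-th summand by the average of $R^{k-1}$ independent copies of $Z_\nu$, independently for each $\nu$. The resulting sum $P$ has at most $kR^{k-1}$ terms, and for every $u\in B$,
$$\mathbb E\,(T[u]-P(u))^2\le(k-1)3^{k-1}R^{-k}\|T\|^2\le4^kR^{-k}\|T\|^2.$$
Integrating with respect to $\mu$ shows that some realization satisfies the estimate. □

We apply this to the individual degrees in (2.4). All high degrees are treated together.

**Theorem 4.3.** *Let $\gamma>0$ and $g=\sum_ic_iK_{x_i}$, where $x_i\in B$, $\|c\|_1\le1/\gamma$ and $\|g\|_K^2\le1/\gamma$. Let $g_k=\alpha_k\rho\,T_k[\cdot]$ and $g_{>r}=\sum_{k>r}g_k$. Then for every probability measure $\mu$ on $B$ and all positive integers $R,L,r$, the following hold:*

*(i) $g_0+g_1\in\mathcal G_2$;*

*(ii) for $k\ge2$ and $n=2^k(k+1)R^{k-1}$,*
$$\|g_k-\mathcal G_n\|_\mu\le2^kR^{-1/2}\,\omega\Big(\frac{\alpha_k}{\gamma R^{k-1}}\Big);$$

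*(iii) for $n=2L(r+2)$,*
$$\|g_{>r}-\mathcal G_n\|_\mu\le\omega\Big(\frac{e^{2\beta}\alpha_{r+1}}{\gamma L}\Big).$$

**Proof.** (i) This follows from Proposition 4.1(ii).

(ii) By (2.4), $\alpha_k\|T_k\|^2\le1/\gamma$. Apply Proposition 3.1(i) to $T_k[\cdot]$ with the kernel $\langle u,v\rangle^k$, whose RKHS norm is the Frobenius norm of the corresponding symmetric tensor. We get $T_k=T'+T''$, where $T'$ is a linear combination of fewer than $R^{k-1}$ tensors $v^{\otimes k}$ and
$$\alpha_k\|T''\|\le\min\Big\{\sqrt{\frac{\alpha_k}\gamma},\ \frac{\alpha_k}{\gamma R^{(k-1)/2}}\Big\}=R^{(k-1)/2}\,\omega\Big(\frac{\alpha_k}{\gamma R^{k-1}}\Big).$$
Keep $T'[\cdot]$ and approximate $T''[\cdot]$ by Proposition 4.2. This uses at most $(k+1)R^{k-1}$ $k$-products. As $\rho\le1$, the claim follows from Proposition 4.1(i).

(iii) Let $H(u,v)=\rho(u)\rho(v)\sum_{k>r}\alpha_k\langle u,v\rangle^k$. Then $g_{>r}=\sum_ic_iH_{x_i}$, and $\|g_{>r}\|_H^2\le1/\gamma$ by (2.4). On $B$ we have $H(u,u)\le\sum_{k>r}\alpha_k\le e^{2\beta}\alpha_{r+1}$. By Proposition 3.1(ii), fewer than $2L$ functions $H_v$ approximate $g_{>r}$ uniformly on $B$ within the stated bound. Each $H_v$ differs from $K_v$ by a function of the form in Proposition 4.1(ii), so $H_v\in\mathcal G_{r+2}$. □

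## 5 Samples requiring many units

Let $J=\{1,\dots,b\}^k$ and $N=b^k$. An array $t\in\mathbb R^J$ has *rank at most $n$* if it is a sum of $n$ arrays of the form $t^{(1)}_{j_1}\cdots t^{(k)}_{j_k}$. The following consequence of Warren's theorem is proved in the Appendix.

**Proposition 5.1.** *If $k\ge2$ and $b^{k-1}\ge64k^2n$, then there is $\sigma\in\{-1,1\}^J$ such that $\|\sigma-t\|^2\ge N/4$ for every array $t$ of rank at most $n$.*

We now construct a sample whose optimal solution displays a multiple of $\sigma$. One half of the sample carries the coefficients of $g^o$. On the other half, the values of $g^o$ form the array $\sigma$.

**Theorem 5.2.** *Let $\gamma>0$ and $k\ge\max\{2,2\beta\}$, let $b$ be a power of two with $b^{k-1}\ge64k^2n$, and put $\tau=a_k/(\gamma b^{k-1})$. Then there is a sample with inputs on the unit sphere of $\mathbb R^{kb}$ and outputs in $[-1,1]$ such that:*

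*(i) every sum $f$ of $n$ products of functions of single coordinates, in particular every $f\in\mathrm{span}_nG_K$, satisfies*
$$\|f-g^o\|_x\ge\tfrac1{17}\min\{1,\ b^{-1/2}\omega(\tau)\};$$

*(ii) if $\tau\ge b$, then $\mathcal E(g^o)\le(2b/\tau)^2$.*

**Proof.** Take $\sigma$ from Proposition 5.1. Let $q\le b$ be a power of two, to be chosen below. Split $\{1,\dots,b\}$ into intervals $I$ of length $q$. This splits $J$ into $N/q$ sets $S=I\times\{j_2\}\times\dots\times\{j_k\}$. For $j\in J$ and for each such $S$, define the unit vectors
$$v_j=\frac1{\sqrt k}(e_{j_1},\dots,e_{j_k}),\qquad w_S=\frac1{\sqrt k}\Big(\frac1{\sqrt q}\sum_{i\in I}\sigma_{(i,j_2,\dots,j_k)}e_i,\ e_{j_2},\dots,e_{j_k}\Big).$$

Let $F=\sum_SAK_{w_S}$. If $S\ne S'$, then $w_S$ and $w_{S'}$ are orthogonal in at least one block. The same holds for $w_S$ and $v_j$ when $j\notin S$. So (2.5) gives
$$F(\varepsilon w_S)=\chi(\varepsilon)a_k,\qquad F(\varepsilon v_j)=\chi(\varepsilon)\sigma_ja',\qquad a'=a_k\frac{\sinh(2\beta/(k\sqrt q))}{\sinh(2\beta/k)}.$$
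As $2\beta/k\le1$, we have $a_k/(\sqrt q\sinh1)\le a'\le a_k$.

Put $\theta=(a_k+2\gamma N/q)^{-1}$. The sample contains each pair $(\varepsilon w_S,\chi(\varepsilon))$ exactly $q$ times and each pair $(\varepsilon v_j,\theta F(\varepsilon v_j))$ once. Thus $m=2^{k+1}N$, and all outputs lie in $[-1,1]$.

Assign the coefficient $\theta\chi(\varepsilon)/(2^kq)$ to each copy of $\varepsilon w_S$ and the coefficient $0$ to each $\varepsilon v_j$. The resulting function is $\theta F$. The equations of (2.1) corresponding to the points $\varepsilon v_j$ hold by the choice of the outputs. Those corresponding to $\varepsilon w_S$ read
$$\chi(\varepsilon)\,\theta\,(2\gamma N/q+a_k)=\chi(\varepsilon),$$
which holds by the choice of $\theta$. Hence $g^o=\theta F$.

(i) If $h(u)=\prod_\nu h_\nu(u_\nu)$, then $Ah$ is the product of the odd parts of the $h_\nu$. Therefore the array $t_j=Af(v_j)$ has rank at most $n$. Using only the points $\varepsilon v_j$, we get from Proposition 5.1
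$$\|f-g^o\|_x^2\ge\frac{2^k}m\sum_{j\in J}(t_j-\theta a'\sigma_j)^2\ge\frac{(\theta a')^2}8 .$$
As $\sqrt8\sinh1<4$ and $\gamma N/a_k=b/\tau$, it follows that
$$\|f-g^o\|_x\ge\frac14\cdot\frac{\sqrt q}{q+2b/\tau}.\tag{5.1}$$
We now choose $q$.

- If $\tau\le1$, take $q=b$. The right-hand side of (5.1) is at least $\tau/(12\sqrt b)$.
- If $1<\tau<b$, take $q$ with $b/\tau\le q<2b/\tau$. It is at least $1/(12\sqrt q)\ge\frac1{17}\sqrt{\tau/b}$.
- If $\tau\ge b$, take $q=1$. It is at least $1/12$.

(ii) The residuals of $g^o$ vanish at the points $\varepsilon v_j$. For $q=1$, the remaining ones have absolute value $1-\theta a_k\le2b/\tau$. □

## 6 Worst-case accuracy of models with bounded complexity

For $n\ge2$, define $\ell_n>1$ and $\Lambda_n$ by
$$2\ell_n^2\ln\ell_n=\ln n,\qquad\Lambda_n=2\ell_n\ln\ell_n=\frac{\ln n}{\ell_n}.$$
Then $\ell_n\sim\sqrt{\ln n/\ln\ln n}$ and $\Lambda_n\sim\sqrt{\ln n\ln\ln n}$. It will turn out that the hardest degrees in (2.4) lie between $\ell_n$ and $\sqrt2\,\ell_n$. Define also
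$$\varphi(s)=\min_{1/2\le\lambda\le1}(\lambda s-\sqrt\lambda)=\begin{cases}s-1,&s\le1/2,\\[2pt]-1/(4s),&1/2\le s\le1/\sqrt2,\\[2pt](s-\sqrt2)/2,&s\ge1/\sqrt2.\end{cases}$$
The minimum is attained at $\lambda=1$, $\lambda=1/(4s^2)$ and $\lambda=1/2$, respectively.

**Theorem 6.1.** *There are $C$ and $n_0$, depending only on $\beta$, with the following property. Let $n\ge n_0$ and $\gamma>0$, and put*
$$s=\frac{\ln(1/(\gamma n))}{\Lambda_n},\qquad\Phi=e^{\Lambda_n\varphi(s)}=\min_{1/2\le\lambda\le1}(\gamma n)^{-\lambda}e^{-\sqrt\lambda\,\Lambda_n}.$$
*Then the following hold:*

*(i) for every $d$, every $g$ as in Theorem 4.3 (in particular, for $g^o$ of any admissible sample), and every probability measure $\mu$ on $B$,*
$$\inf_{f\in\mathrm{span}_nG_K}\|f-g\|_\mu\le e^{C\ell_n}\Phi;$$

*(ii) there is a sample with inputs on a unit sphere and outputs in $[-1,1]$ such that*
$$\inf_{f\in\mathrm{span}_nG_K}\|f-g^o\|_x\ge\tfrac1{17}\min\{1,e^{-C\ell_n}\Phi\};$$
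*if $\Phi\ge e^{C\ell_n}$, this sample also satisfies $\mathcal E(g^o)\le4(e^{C\ell_n}/\Phi)^4$;*

*(iii) $\frac1{17}\min\{1,e^{-C\ell_n}\Phi\}\le D(n,\gamma)\le\min\{1,e^{C\ell_n}\Phi\}$.*

**Proof.** Write $\ell=\ell_n$ and $\Lambda=\Lambda_n$, so that $1/(\gamma n)=e^{s\Lambda}$. For $k=\kappa\ell$ with $0<\kappa\le4$,
$$\frac{\ln n}k=\frac\Lambda\kappa,\qquad k\ln k=\frac{\kappa\Lambda}2+\ell\,\kappa\ln\kappa=\frac{\kappa\Lambda}2+O(\ell).\tag{6.1}$$
All $O(\ell)$ terms below are uniform in $k$ and $\gamma$.

(i) Fix $\lambda\in[1/2,1]$ and note that $\omega(t)\le t^\lambda$. Let $r=\lceil3\ell\rceil$ and decompose $g$ into the $r+1$ parts
$$g_0+g_1,\quad g_2,\ \dots,\ g_r,\quad g_{>r}.$$
We allot at most $n/(r+1)$ units to each part. For large $n$, the first part has error zero by Theorem 4.3(i).

For $2\le k\le r$, let $R$ be the largest integer with $2^k(k+1)R^{k-1}\le n/(r+1)$. As $2^r(r+1)^2=e^{O(\ell)}$, we have $R\ge1$ for large $n$. By maximality and $R+1\le2R$, we get $R^{k-1}\ge ne^{-O(\ell)}$. With $\kappa=k/\ell$, (6.1) gives
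$$R\ge n^{1/k}e^{-O(\ell)}=e^{\Lambda/\kappa-O(\ell)},\qquad\alpha_k\le(2e\beta/k)^k\le e^{-\kappa\Lambda/2+O(\ell)}.$$
By Theorem 4.3(ii), the error for $g_k$ is at most
$$\exp\Big(\Lambda\Big(\lambda s-\frac{\lambda\kappa}2-\frac1{2\kappa}\Big)+O(\ell)\Big)\le\exp\big(\Lambda(\lambda s-\sqrt\lambda)+O(\ell)\big),$$
where we used the inequality of arithmetic and geometric means.

For $g_{>r}$, take the largest integer $L$ with $2L(r+2)\le n/(r+1)$. Then $L\ge ne^{-O(\ell)}$, and $\alpha_{r+1}\le e^{-3\Lambda/2+O(\ell)}$ by (6.1). By Theorem 4.3(iii), the error is at most $\exp(\Lambda(\lambda s-3\lambda/2)+O(\ell))$. Here $3\lambda/2\ge\sqrt\lambda$, since $\lambda\ge1/2$.

Adding the $r$ errors and minimizing over $\lambda$ proves (i).

(ii) Choose $\kappa=1$, $\kappa=2s$ or $\kappa=\sqrt2$, according to the three cases in the definition of $\varphi$. Direct substitution shows that in each case
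$$-\frac1{2\kappa}+\min\Big\{s-\frac\kappa2,\ \frac12\Big(s-\frac\kappa2\Big)\Big\}=\varphi(s).\tag{6.2}$$
Let $k=\lceil\kappa\ell\rceil+1$, so that $k\ge\max\{2,2\beta\}$ for large $n$. Let $b$ be the smallest power of two with $b^{k-1}\ge64k^2n$. Then $b^{k-1}=ne^{O(\ell)}$, and hence $\ln b\le\Lambda/\kappa+O(1)$.

Since $a_k\ge e^{-2\beta}(2\beta/k)^k$, (6.1) gives $a_k\ge e^{-\kappa\Lambda/2-O(\ell)}$. Therefore
$$\tau=\frac{a_k}{\gamma b^{k-1}}\ge e^{(s-\kappa/2)\Lambda-O(\ell)}.$$
By (6.2), we obtain $b^{-1/2}\omega(\tau)\ge e^{-C\ell}\Phi$ for a suitable $C$. The first claim now follows from Theorem 5.2(i). If $\Phi\ge e^{C\ell}$, then $b/\tau\le(e^{C\ell}/\Phi)^2\le1$, and the second follows from Theorem 5.2(ii).

(iii) This follows from (i), (ii) and (2.2). □

For $\gamma n\ge1$ we have $s\le0$, so only the first case of $\varphi$ occurs. This yields the rate for fixed $\gamma$. It also yields a sharp form of the Maurey–Jones–Barron theorem for Gaussian units in mean-square norms.

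**Corollary 6.2.** *For $n\ge n_0$, the following hold:*

*(i) if $\gamma n\ge1$, then $D(n,\gamma)=(\gamma n)^{-1}e^{-\Lambda_n+O(\ell_n)}$;*

*(ii) with the supremum over all $d$, all probability measures $\mu$ on $B$, and all $g\in\mathrm{conv}\{\pm K_v:v\in B\}$,*
$$\sup\ \inf_{f\in\mathrm{span}_nG_K}\|f-g\|_\mu=n^{-1}e^{-\Lambda_n+O(\ell_n)}.$$

**Proof.** Item (i) is Theorem 6.1(iii) with $\varphi(s)=s-1$. For (ii), take $\gamma=1$. Every $g$ in the convex hull satisfies the assumptions of Theorem 6.1(i). By (2.2), the function $g^o$ from Theorem 6.1(ii) belongs to the convex hull. □

The zero of $\varphi$ at $s=\sqrt2$ determines how many units are needed to fit the data as well as $g^o$ does.

**Corollary 6.3.** *Fix $0<\delta\le1/300$. Let $n(\gamma)$ be the least $n$ such that, for every admissible sample, some $f\in\mathrm{span}_nG_K$ satisfies $\mathcal E(f)\le\mathcal E(g^o)+\delta$. Then, as $\gamma\to0$,*
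$$n(\gamma)=\frac1\gamma\exp\Big(-(\sqrt2+o(1))\sqrt{\ln(1/\gamma)\,\ln\ln(1/\gamma)}\Big).$$
*If the centers must be chosen among the inputs, the least such $n$ is of order $1/\gamma$, with constants depending on $\beta$ and $\delta$.*

**Proof.** Let $M=\sqrt{\ln(1/\gamma)\ln\ln(1/\gamma)}$ and $n=\lceil\gamma^{-1}e^{-tM}\rceil$ for a fixed $t>0$. Then $\Lambda_n\sim M$ and $s\to t$. We use the inequality $\sqrt{\mathcal E(f)}\le\|f-g^o\|_x+\sqrt{\mathcal E(g^o)}$ and its counterpart $\sqrt{\mathcal E(f)}\ge\|f-g^o\|_x-\sqrt{\mathcal E(g^o)}$.

If $t<\sqrt2$, then $\varphi(t)<0$, and so $D(n,\gamma)\to0$. As $\mathcal E(g^o)\le1$, $n$ units suffice for small $\gamma$.

If $t>\sqrt2$, then $e^{-C\ell_n}\Phi\to\infty$. The sample from Theorem 6.1(ii) has $\mathcal E(g^o)\to0$, while every $f\in\mathrm{span}_nG_K$ has $\mathcal E(f)\ge1/289-o(1)$. So $n$ units do not suffice for small $\gamma$.

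For centers among the inputs, $O(1/(\delta\gamma))$ units suffice by Proposition 3.2(i). By (3.1), $n\le a_2/(4\gamma)$ units do not. □

## 7 Discussion

We have determined how far the dimension-independent estimates of [13] can be improved for the Gaussian kernel on the unit ball. For $\gamma n\ge1$ and large $n$, the worst-case errors of the best $n$-unit networks are as follows.

| Measure of error | Centers | Worst case |
|---|---|---|
| gap in the regularized error | free | $\asymp(\gamma n)^{-1}$ |
| uniform error on the ball | free | $\asymp(\gamma n)^{-1}$ |
| root-mean-square error on the data | among the inputs | $\asymp(\gamma n)^{-1}$ |
| root-mean-square error on the data | free | $(\gamma n)^{-1}e^{-\Lambda_n+O(\ell_n)}$ |

The form of the gain results from a balance between two effects. In degree $k$, free centers reduce the error by a factor of about $n^{-1/(2k-2)}$, which weakens as $k$ grows. The weight of degree $k$ in the kernel decreases roughly like $1/k!$. Samples attaining the balance need only dimension $n^{o(1)}$ and size $n^{1+o(1)}$. By Theorem 5.2(i), they remain equally hard when each unit has its own width in each coordinate.

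Three limitations should be noted. First, the networks in Theorem 6.1(i) use finite differences with large weights. We have no bound on their RKHS norm, and we do not claim that they nearly minimize $\mathcal E_{\gamma,K}$. Second, the constants depend on $\beta$, and the gain may appear only for very large $n$. Third, a factor $e^{O(\ell_n)}$ remains between the bounds. It arises from losses exponential in the degree, and we do not know whether it can be reduced to a power of $\ln n$.

## 8 Appendix

**Proof of Proposition 3.1.** We may assume $\eta,V>0$. Put $h_0=g$. Given $h_j$, let $|h_j|$ attain its maximum $M_j$ over $\Omega$ at $v_{j+1}$. Let $h_{j+1}$ be the component of $g$ orthogonal to $H_{v_1},\dots,H_{v_{j+1}}$. With $E_j=\|h_j\|_H^2$, the reproducing property gives
$$E_{j+1}\le E_j-M_j^2/\eta,\qquad E_j=\langle h_j,g\rangle_H\le VM_j.$$
So $t_j=E_j/(\eta V^2)$ satisfies $t_0\le1$ and $t_{j+1}\le t_j(1-t_j)$, whence $t_j\le1/(j+1)$. Thus $E_j\le E$ for all $j\ge L-1$, which proves (i).

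Summing the first inequality gives $\sum_{j=L-1}^{2L-2}M_j^2\le\eta E$. So one of these $L$ indices satisfies $M_j^2\le\eta E/L$, which proves (ii). □

**Proof of Proposition 5.1.** Warren's theorem [18, Theorem 3] states that $N$ real polynomials of degree at most $k$ in $p\le N$ variables take at most $(4ekN/p)^p$ sign patterns in $\{-1,1\}^N$.

The entries of an array of rank at most $n$ are polynomials of degree $k$ in $p=nkb$ variables. Put $\kappa=N/p$, so that $\kappa\ge64k$. The inequality $\ln(4ek\kappa)<\kappa/8$ holds at $\kappa=64k$, and therefore for all larger $\kappa$. So there are fewer than $e^{N/8}$ sign patterns.

By Hoeffding's inequality, a uniformly random $\sigma$ differs from a given pattern in at most $N/4$ places with probability at most $e^{-N/8}$. Hence some $\sigma$ differs from every pattern in more than $N/4$ places. For this $\sigma$, we have $\|\sigma-t\|^2\ge N/4$ whenever $t$ has rank at most $n$ and no zero entry. Each entry is a nonzero polynomial in the $p$ variables, so such arrays are dense among those of rank at most $n$. The inequality extends by continuity. □
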